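# The Exact Sample Complexity and the Optimal Preprocessor for Diagonal Screening in Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most initializers for sparse phase retrieval begin by keeping the $k$ largest diagonal entries of a preprocessed spectral matrix. Xu and Eldar recently chose the preprocessor by maximizing a deflection quotient, and gave a sufficient sample size for the selected set to lose at most a fraction $\epsilon$ of the signal energy. We optimize the sample size itself. For every sparsity $2\le k=o(n)$, the least number of complex Gaussian measurements over all preprocessors is $(1+o(1))\log(n/k)/J(r)$, where $r=\epsilon/(k-1)$ and $J$ is explicit. It is attained by the bounded preprocessor $1-1/(1-r+ry)$, with a finite-sample guarantee that does not require the signal norm. For fixed $k$ and $\epsilon$ this preprocessor is the unique optimum, and the deflection-optimal one loses a factor of order at least $\log\log n$. For growing $k$ the threshold is $(2+o(1))k^2\log(n/k)/\epsilon^2$, and no procedure that sees the sensing vectors only through the magnitudes of their entries can lower it. We also find the limiting leaked energy of individual signals and the error of the resulting two-stage initializer.

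## I. Introduction

Sparse phase retrieval asks for a $k$-sparse vector $\mathbf x\in\mathbb C^n$, up to a global phase, given
$$
y_i=|\mathbf a_i^*\mathbf x|^2,\qquad i=1,\dots,m, \tag{1}
$$
with independent $\mathbf a_i\sim\mathcal{CN}(0,\mathbf I_n)$. Nonconvex solvers usually obtain their starting point in two stages [2], [3], [4]. Stage One selects the $k$ largest diagonal entries of $\sum_i f(y_i)\mathbf a_i\mathbf a_i^*$. Stage Two computes an eigenvector on the selected coordinates. The best preprocessor $f$ for eigenvector estimation is known [5], [6].

The design of Stage One was taken up by Xu and Eldar [1]. They showed that $f(y)=y-1$ maximizes a deflection quotient, which compares the mean gap between scores with their null variance. For a normalized, "spherical" version of this rule, they proved that the support energy left out of the selected set is at most $\epsilon$, with probability $1-3n^{-\eta}$, once
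$$
m\ge C_\eta\frac{k^2\log n}{\epsilon^2}+C'_\eta\frac{k\log n\,\log^2(mn)}{\epsilon}. \tag{2}
$$
Deflection is a second-moment proxy, and (2) has no accompanying lower bound. These results therefore do not determine how many samples screening needs, or which preprocessor needs the fewest.

Related thresholds are known in other settings. In sparse principal component analysis, the threshold for exact support recovery by diagonal thresholding is known up to constants [7]. In the Gaussian sequence model, almost full recovery has the sharp signal level $\sqrt{2\log(n/k)}$ [8]. Truong and Scarlett [9] study support recovery in noisy phase retrieval by unrestricted decoders. Algorithms that use off-diagonal entries improve on $k^2\log n$ for signals with concentrated energy [10], [11]. None of these works addresses the design problem of [1].

We solve that problem with the sample size as the objective. There are three contributions.

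(i) **Exact Threshold and Optimal Design.** We find the sample complexity of diagonal screening, including its constant, for all $2\le k=o(n)$, and a preprocessor that attains it (Theorem 1). For fixed $k$ and $\epsilon$ the optimal preprocessor is unique, and it is not $y-1$ (Theorem 2).

(ii) **A Sharper Finite-Sample Guarantee.** Our bound has no counterpart of the second term of (2). At fixed confidence it replaces $\log n$ by $\log(n/k)$ and has the optimal leading constant. It holds with an estimated signal norm (Theorem 3).

(iii) **Optimality Beyond Spectral Rules.** For growing $k$, the lower bound covers every function of the measurements and the magnitudes $|a_{ij}|$, including all spherical designs of [1] (Theorem 4). It holds signal by signal (Corollary 1) and carries over to the final initialization error (Proposition 3).

Section II sets up the problem and Section III states the results. Section IV proves the optimality statements. Section V discusses their scope, and Section VI concludes. The supporting propositions and the finite-sample bounds are proved in the appendices.

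## II. Preliminaries and Screening Setup

We normalize $\|\mathbf x\|_2=1$ and assume $2\le k\le n/2$. The support $S$ has at most $k$ elements. Write
$$
p_j=|x_j|^2,\qquad R_{ij}=|a_{ij}|^2,\qquad \Lambda=\log(n/k).
$$
A generic sample is $(Y,R_1,\dots,R_n)$. Each of its entries is $\mathrm{Exp}(1)$. The letters $C,c$ denote positive absolute constants.

### A. Screening Rules and Sample Complexity

The *leaked energy* of a set $\widehat S$ of $k$ indices is
$$
L(\widehat S)=\sum_{j\notin\widehat S}p_j .
$$

A *diagonal rule* computes real weights $w_1,\dots,w_m$ from $\mathbf y=(y_1,\dots,y_m)$ in any measurable way. It returns the indices of the $k$ largest scores $s_j=\sum_iw_iR_{ij}$, breaking ties uniformly at random. A preprocessor corresponds to $w_i=f(y_i)$.

A *magnitude rule* is any map, possibly randomized, from $(\mathbf y,(R_{ij}))$ to a set of $k$ indices. Diagonal rules are magnitude rules. So are the spherical rules of [1], whose scores are $\sum_i\phi(y_i/\|\mathbf a_i\|^2)R_{ij}/\|\mathbf a_i\|^2$.

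A rule is *symmetric* if relabeling the coordinates relabels its output, in distribution. Diagonal rules are symmetric. A preliminary random relabeling makes any rule symmetric without increasing its worst-case failure probability.

Given $\epsilon$ and $\delta$, let $m_{\rm diag}$ be the least $m$ for which some diagonal rule satisfies
$$
\mathbb P\big(L(\widehat S)>\epsilon\big)\le\delta\quad\text{for every unit $k$-sparse }\mathbf x .
$$
Define $m_{\rm mag}$ in the same way for magnitude rules, and $m_f$ for the single rule $w_i=f(y_i)$.

### B. Matched Preprocessors and Their Exponent

For a coordinate of energy $p$, the law of $R_j$ given $Y$ is that of $|\sqrt{pY}+\sqrt{1-p}\,g|^2$ with $g\sim\mathcal{CN}(0,1)$. Its mean is $\mu_p(Y)$, where
$$
\mu_p(y)=1-p+py .
$$
With $h(z)=z-1-\log z$, define
$$
f_r(y)=1-\frac1{\mu_r(y)},\qquad J(r)=\mathbb E\,h(\mu_r(Y))=-\int_0^\infty\log(1-r+ry)\,e^{-y}\,dy. \tag{3}
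$$
The function
$$
\ell_r(y,R)=f_r(y)R-\log\mu_r(y)
$$
is the log-likelihood ratio of an exponential variable $R$ with mean $\mu_r(y)$ against one with mean $1$.

The family $f_r(y)=(y-1)/(y+r^{-1}-1)$ is not new. Mondelli and Montanari [5] use it, with $r=\sqrt{n/m}$, for dense weak recovery. Here $r$ is the energy of the weakest coordinate that must be detected.

**Proposition 1 (Properties of the matched family).**

(a) $J$ is convex and increasing on $[0,1]$, and $J(0)=0$. For $p<1$,
$$
p(1-2p)\le J'(p)=\mathbb E[(Y-1)f_p(Y)]\le \frac p{1-p}.
$$
In particular $J(p)\sim p^2/2$ as $p\to0$, $\;p^2/6\le J(p)\le p^2$ on $[0,\frac12]$, and $J(p)\ge p^2/24$ on $[0,1]$.

(b) For $r<1$, $\;\mathbb E\,\ell_r(Y,R_j)=J(r)+(p_j-r)J'(r)$.

(c) If $t\mu_{p_j}(Y)<1$, then $\mathbb E[e^{tR_j}\mid Y]\le(1-t\mu_{p_j}(Y))^{-1}$.

(d) For $r\le\frac12$, $s\in[\frac12,\frac32]$ and $y,R\ge0$,
$$
|\ell_r(sy,R)|+|\partial_s\ell_r(sy,R)|\le8r(y+1)(R+1),\qquad -\ell_r(sy,R)\le y+R .
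$$

The next proposition says that, when no entry of $\mathbf x$ is large, the exponential model for $R_j$ stays accurate even after all other magnitudes are revealed. Let $D$ denote relative entropy.

**Proposition 2 (Information in the magnitudes).** There is an absolute constant $\rho_0\in(0,\frac12]$ with the following property. Suppose $\rho:=\|\mathbf x\|_\infty^2\le\rho_0$ and $j\in S$. Let $P$ be the law of $(Y,R_1,\dots,R_n)$. Let $\widetilde P$ be the law obtained by redrawing $R_j$, given all other variables, from the exponential distribution with mean $\mu_{p_j}(Y)$. Then
$$
D(P\|\widetilde P)\le C\rho\,p_j^2 .
$$

The error is thus small compared with $J(p_j)$, however small $p_j$ is relative to the other energies. Both propositions are proved in Appendix A.

## III. Main Results

Let $\bar y=\frac1m\sum_iy_i$. We write $\widehat S_r$ for the output of the diagonal rule with weights $w_i=f_r(y_i/\bar y)$. This rule is invariant under rescaling of $\mathbf x$ and takes $O(mn)$ operations.

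### A. Sample-Optimal Design

**Theorem 1 (Exact sample complexity).** Fix $\delta\in(0,1)$. Let $n/k\to\infty$, where $k\ge2$ and $\epsilon\in(0,\frac12]$ may depend on $n$ arbitrarily, and put $r=\epsilon/(k-1)$. Then
$$
m_{\rm diag}=(1+o(1))\frac{\log(n/k)}{J(r)}, \tag{4}
$$
and $\widehat S_r$ attains this value. If also $k\to\infty$, then
$$
m_{\rm mag}=(1+o(1))\,m_{\rm diag}=(2+o(1))\frac{k^2\log(n/k)}{\epsilon^2}. \tag{5}
$$
In both cases, if $m$ is below the threshold by a fixed factor, the worst-case failure probability of every rule in the class tends to one.

The next theorem is the counterpart of [1, Theorem 1], with sample complexity in place of deflection.

**Theorem 2 (Unique optimal preprocessor).** Fix $k\ge2$, $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$. Put $r=\epsilon/(k-1)$ and let $n\to\infty$.

(a) Let $0<\mathbb Ef(Y)^2<\infty$. If $f$ is almost everywhere a positive multiple of $f_r$, then $m_f/m_{\rm diag}\to1$. Otherwise $\liminf m_f/m_{\rm diag}>1$.

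(b) The deflection-optimal rule $f(y)=y-1$ and its spherical version $\phi(t)=nt-1$ each need at least $(1-o(1))\,r^{-1}\log n\,\log\log n$ samples.

For fixed $k$ and $\epsilon$, therefore, (2) asks for order $\log^3n$ samples. The rule it analyzes needs at least order $\log n\log\log n$, whereas $f_r$ needs order $\log n$.

### B. A Finite-Sample Bound with Unknown Signal Energy

**Theorem 3 (Finite-sample screening).** There is an absolute constant $C_*$ such that the following holds. Let $r\in(0,\frac12]$, $\delta\in(0,1)$ and $u=\log(6/\delta)$, and suppose
$$
mJ(r)\ge\Lambda+C_*\big(\sqrt{\Lambda u}+u\big). \tag{6}
$$
Then, with probability at least $1-\delta$,
$$
\sum_{j\notin\widehat S_r}(p_j-r)_+\le\frac{Ckr}{\sqrt\Lambda}, \tag{7}
$$
and, if $r\le1/k$,
$$
L(\widehat S_r)\le(k-1)r. \tag{8}
$$
The same holds for the weights $w_i=f_r(y_i)$.

The proof is in Appendix B. To compare with (2), take $r=\epsilon/(k-1)$ and $\delta=n^{-\eta}$. Since $J(r)\ge r^2/6$, the condition $m\ge C_\eta k^2\log n/\epsilon^2$ alone implies (6), for all $k\ge 2$ and $\epsilon\le\frac12$.

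### C. Limits for Individual Signals

By (7), coordinates with energy appreciably above $J^{-1}(\Lambda/m)$ contribute little to the leak. Coordinates below that level are almost always lost.

**Theorem 4 (Coordinatewise converse).** Let $\eta\in(0,1)$, and let $j\in S$ satisfy $mJ(p_j)\le(1-\eta)\Lambda$.

(a) Every diagonal rule has $\mathbb P(j\in\widehat S)\le C(\eta^2\Lambda)^{-1/3}$.

(b) Every symmetric magnitude rule has
$$
\mathbb P(j\in\widehat S)\le \frac{C}{\eta^2\Lambda}+\frac{C\|\mathbf x\|_\infty^2}{\eta}.
$$

The rules here may depend on the unordered list of energies $p_j$. Such knowledge brings no first-order gain, as the following corollary shows.

**Corollary 1 (Limiting leaked energy).** Let $k\to\infty$, $n/k\to\infty$ and $m\sim2k^2\Lambda/\tau^2$ for a fixed $\tau>0$. Consider signals with $\|\mathbf x\|_\infty\to0$ for which
$$
G(t)=\lim\sum_jp_j\mathbf 1\{kp_j\le t\}
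$$
exists near $\tau$ and is continuous at $\tau$. Let $r$ give equality in (6) with $u=\sqrt\Lambda$, so that $r$ depends only on $(m,n,k)$. Then $L(\widehat S_r)\to G(\tau)$ in probability. Every symmetric magnitude rule has $L(\widehat S)\ge G(\tau)-o_{\mathbb P}(1)$.

For the normalized complex Gaussian coefficients used in the experiments of [1], the limit is $G(\tau)=1-(1+\tau)e^{-\tau}$.

### D. From Screening to the Initialization Error

**Algorithm 1 (Two-stage initialization with matched screening).**

1. Compute $\bar y$ and the set $\widehat S=\widehat S_r$.
2. Form the $\widehat S\times\widehat S$ block of $\frac1m\sum_if_{1/2}(y_i/\bar y)\mathbf a_i\mathbf a_i^*$. Let $\mathbf v$ be a unit eigenvector for its largest eigenvalue, extended by zeros.
3. Return $\sqrt{\bar y}\,\mathbf v$.

Both stages use the same samples. The resulting dependence, noted in [1, Section V-A], is harmless at these sample sizes because the next bound is uniform in $\widehat S$.

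**Proposition 3 (End-to-end error).** Let $m\ge Ck\Lambda$. With probability at least $1-Ce^{-k\Lambda}$, for every set $\widehat S$ of size $k$ with $L=L(\widehat S)<1$, the vector in Step 2 satisfies
$$
L\le1-|\mathbf v^*\mathbf x|^2\le L+\frac{Ck\Lambda}{m(1-L)} .
$$

The left inequality holds for every unit vector supported on $\widehat S$. At the sample size (5), and for $L\le\epsilon$, the last term is $O(\epsilon^2/k)$. Hence, as $k\to\infty$, (5) is also the exact threshold for achieving $1-|\mathbf v^*\mathbf x|^2\le\epsilon$ by a magnitude rule followed by any estimator supported on its output.

## IV. Proofs of Optimality Results

### A. A Lower Tail Estimate for Null Scores

**Lemma 1.** Consider a diagonal rule and condition on a value of $\mathbf y$ with $\mathbf w\ne0$. For every $\boldsymbol\nu\in(0,\infty)^m$ and $j\in S$,
$$
\mathbb P\Big(j\in\widehat S,\ s_j\le\sum_iw_i\nu_i\ \Big|\ \mathbf y\Big)\le20\,e^{-\Lambda+\mathcal E(\boldsymbol\nu)},\qquad
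\mathcal E(\boldsymbol\nu):=\sum_ih(\nu_i)+2\|\boldsymbol\nu-\mathbf 1\|_2 .
$$

*Proof.* Given $\mathbf y$, the scores outside $S$ are independent copies of $\sum_iw_iE_i$, where the $E_i$ are independent $\mathrm{Exp}(1)$ variables. Change the measure so that $E_i$ is exponential with mean $\nu_i$. The sum then has a log-concave density with mean $t=\sum_iw_i\nu_i$. A variable with a log-concave density exceeds its mean with probability at least $1/e$ (Grünbaum's inequality; see [12]).

Under the new measure, the log-likelihood ratio $\sum_i[(1-1/\nu_i)E_i-\log\nu_i]$ has mean $\sum_ih(\nu_i)$ and variance $\|\boldsymbol\nu-\mathbf 1\|_2^2$. By Chebyshev's inequality it exceeds $\mathcal E(\boldsymbol\nu)$ with probability at most $1/4$. Under the original measure, a null score therefore exceeds $t$ with probability
$$
\pi\ge(e^{-1}-\tfrac14)e^{-\mathcal E(\boldsymbol\nu)}\ge\tfrac1{10}e^{-\mathcal E(\boldsymbol\nu)} .
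$$

The number $B$ of null scores above $t$ is binomial with at least $n/2$ trials. The event in the lemma forces $B<k$, and
$$
\mathbb P(B<k)\le k\,\mathbb E\frac1{B+1}\le\frac{2k}{n\pi}. \qquad\square
$$

### B. Proof of Theorem 4

*Part (a).* When $\mathbf w=0$, the conditional probability of selecting $j$ is $e^{-\Lambda}$. Condition on $\mathbf y$ with $\mathbf w\ne0$, and write $p=p_j$ and $\mu_i=\mu_p(y_i)$.

Fix $v\ge1$. For $t\ge0$ with $\max_itw_i\mu_i<1$, put $\zeta_i=(1-tw_i\mu_i)^{-1}$. Over this range of $t$, the sum $\sum_ih(\zeta_i)$ increases continuously from $0$ to $\infty$. Choose $t$ so that it equals $v$, and set $\nu_i=\mu_i\zeta_i$. Since $tw_i\nu_i=\zeta_i-1$, Chernoff's bound and Proposition 1(c) give
$$
\mathbb P\Big(s_j>\sum_iw_i\nu_i\ \Big|\ \mathbf y\Big)\le\prod_i\zeta_ie^{-(\zeta_i-1)}=e^{-v}. \tag{9}
$$

We next bound $\mathcal E(\boldsymbol\nu)$ independently of the weights. From $h(z)\ge z/2-1$ we get $\max_i\zeta_i\le4v$. From $h(z)\ge(z-1)^2/(2\max\{1,z\})$ we then get $\|\boldsymbol\zeta-\mathbf 1\|_2\le3v$. Moreover,
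$$
h(\mu\zeta)=h(\mu)+h(\zeta)+(\mu-1)(\zeta-1),\qquad \mu\zeta-1=\zeta(\mu-1)+(\zeta-1).
$$
It follows that
$$
\mathcal E(\boldsymbol\nu)\le\sum_ih(\mu_i)+7v+11v\|\boldsymbol\mu-\mathbf 1\|_2 .
$$

Now average over $\mathbf y$. We have $\mathbb E\|\boldsymbol\mu-\mathbf 1\|_2^2=mp^2\le24\Lambda$. Convexity gives $0\le h(\mu_p(Y))\le p\,h(Y)$, so $\sum_ih(\mu_i)$ has variance at most $C\Lambda$. Its mean is $mJ(p)$. Outside an event of probability $C/v$, therefore,
$$
\mathcal E(\boldsymbol\nu)\le(1-\eta)\Lambda+Cv^{3/2}\sqrt\Lambda .
$$
Take $v=c(\eta^2\Lambda)^{1/3}$ with $c$ so small that the last term is at most $\eta\Lambda/2$. If this $v$ is below $1$, the claim is trivial. Otherwise (9) and Lemma 1 give
$$
\mathbb P(j\in\widehat S)\le e^{-\Lambda}+C/v+e^{-v}+20e^{-\eta\Lambda/2}\le C(\eta^2\Lambda)^{-1/3}.
$$

*Part (b).* We use an information-density argument of the kind used in [9]. We may assume $\rho=\|\mathbf x\|_\infty^2\le\rho_0$, since otherwise the bound is trivial. Let $P,\widetilde P$ be as in Proposition 2. Let $Q$ be obtained from $P$ by replacing $R_j$ with an independent $\mathrm{Exp}(1)$ variable.

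Under $Q^{\otimes m}$, the columns indexed by $S^c\cup\{j\}$ are exchangeable given the remaining data. Symmetry of the rule gives
$$
Q^{\otimes m}(j\in\widehat S)\le\frac k{n-k+1}\le2e^{-\Lambda}.
$$
Write $\log(dP^{\otimes m}/dQ^{\otimes m})=T+\Delta$, where
$$
T=\sum_i\ell_{p}(y_i,R_{ij}),\qquad\Delta=\log\frac{dP^{\otimes m}}{d\widetilde P^{\otimes m}} .
$$
Under the true law, Proposition 1(b),(d) show that $T$ has mean $mJ(p)\le(1-\eta)\Lambda$ and variance at most $Cmp^2\le C\Lambda$. Since $\mathbb Ee^{-\Delta}\le1$, we have $\mathbb E\Delta_-\le1$. Proposition 2 then gives $\mathbb E\Delta_+\le1+C\rho\Lambda$. By a change of measure, followed by the inequalities of Chebyshev and Markov,
$$
\begin{aligned}
\mathbb P(j\in\widehat S)&\le\mathbb P\big(T+\Delta>(1-\tfrac\eta3)\Lambda\big)+2e^{-\eta\Lambda/3}\\
&\le\frac C{\eta^2\Lambda}+\frac{3(1+C\rho\Lambda)}{\eta\Lambda}+2e^{-\eta\Lambda/3}.
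\end{aligned}
$$
This implies the stated bound. $\square$

### C. Proof of Theorem 1

Since $\epsilon\le\frac12$, we have $r\le1/k$. Theorem 3 therefore gives the upper bound in (4).

For the lower bound, fix $\eta\in(0,1)$ and let $m\le(1-\eta)\Lambda/J(r)$. Proposition 1(a) gives $J((1+2\gamma)r)\le(1+C\gamma)J(r)$ for $0<\gamma\le\frac14$. Fix $\gamma$, depending only on $\eta$, such that
$$
mJ((1+2\gamma)r)\le(1-\eta/2)\Lambda .
$$
Take a signal with $k-1$ weak coordinates of energy $(1+\gamma)r$ and one coordinate carrying the rest. The weak coordinates have total energy $(1+\gamma)\epsilon$. By Theorem 4(a), the expected weak energy captured by any diagonal rule is $o(\epsilon)$. Markov's inequality gives $\mathbb P(L>\epsilon)\to1$, which proves (4).

If $k\to\infty$, spread energy $(1+\gamma)\epsilon$ evenly over $k-\lceil\sqrt k\rceil$ weak coordinates, and the rest evenly over $\lceil\sqrt k\rceil$ others. Then $\|\mathbf x\|_\infty\to0$, and the weak energies are eventually at most $(1+2\gamma)r$. After symmetrization, Theorem 4(b) gives the same conclusion for every magnitude rule. Finally, $m_{\rm mag}\le m_{\rm diag}$ and $J(r)\sim\epsilon^2/(2k^2)$, which gives (5). $\square$

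### D. Proof of Theorem 2

Both lower bounds use the signal with $k-1$ weak coordinates of energy $p=(1+\eta)r$ and one coordinate carrying the rest, for a small fixed $\eta>0$. It suffices to show that each weak coordinate is missed with probability tending to one.

*Part (a).* Positive multiples of $f_r$ are optimal by Theorems 1 and 3. Suppose $f$ is not such a multiple. In $L^2(e^{-y}dy)$, the function $g=f/\|f\|-f_r/\|f_r\|$ satisfies
$$
\mathbb E[fg]>0>\mathbb E[f_rg]
$$
by the strict Cauchy–Schwarz inequality. After truncation we may assume that $g$ is bounded.

Put $\nu=\mu_r+tg$. Since $h'(\mu_r)=f_r$ and $\mu_r\ge\frac12$, a small $t>0$ gives
$$
\nu\ge\tfrac14,\qquad \mathbb Eh(\nu)<J(r),\qquad \mathbb E[f\nu]>\mathbb E[f\mu_r].
$$
Choose $\eta$ so small that $(1+\eta)\mathbb Eh(\nu)<J(r)$ and $\mathbb E[f\nu]>\mathbb E[f\mu_p]$.

By Theorem 1, we need only exclude $\Lambda/(2J(r))\le m\le(1+\eta)\Lambda/J(r)$. Set $\nu_i=\nu(y_i)$. For a weak coordinate $j$, the law of large numbers gives $s_j/m\to\mathbb E[f\mu_p]$. Hence $s_j\le\sum_iw_i\nu_i$ with probability tending to one. It also gives $\mathcal E(\boldsymbol\nu)/m\to\mathbb Eh(\nu)$, so $\mathcal E(\boldsymbol\nu)-\Lambda\to-\infty$ in probability. Lemma 1 now shows that $\mathbb P(j\in\widehat S)\to0$.

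*Part (b).* Let $w_i=y_i-1$, $\;m_0=\lfloor(1-3\eta)r^{-1}\log n\log\log n\rfloor$ and $1\le m\le m_0$. We show that, with probability tending to one, at least $k$ null scores exceed every weak score by more than $1/\log n$. By passing to subsequences, we may assume that $m$ is constant or tends to infinity.

If $m$ is constant, a weak score is almost surely below the essential supremum of the null score given $\mathbf y$. Their joint law does not depend on $n$, and the number of null scores tends to infinity. The claim follows.

Let $m\to\infty$. Since $\mathbb E[(Y-1)R_j]=p$, the weak scores are at most $(1+2\eta)mr$ with probability tending to one. The largest weight is $(1+o_{\mathbb P}(1))\log m$. Given $\mathbf y$, the sum of the other $m-1$ terms of a null score has mean $o_{\mathbb P}(m)$ and variance $O_{\mathbb P}(m)$. Using the exponential tail of the term with the largest weight, a null score exceeds $(1+3\eta)mr$ with conditional probability at least
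$$
\frac12\exp\Big(-(1+3\eta+o_{\mathbb P}(1))\frac{mr}{\log m}\Big)\ge n^{-1+9\eta^2-o_{\mathbb P}(1)} .
$$
Here we used $m/\log m\le m_0/\log m_0$. The number of such null scores tends to infinity in probability, which proves the claim.

For the spherical rule, multiply the scores by $n$. With probability tending to one, every $\|\mathbf a_i\|^2/n$ is within $n^{-1/3}$ of $1$, and all $y_i$ and $R_{ij}$ are at most $3\log n$. The rescaled scores then differ from those of $y-1$ by $O(n^{-1/4})$, uniformly in $j$. So this rule also misses the weak coordinates. Letting $\eta\to0$ completes the proof. $\square$

### E. Proof of Corollary 1

Proposition 1(a) gives $kr\to\tau$. Fix $t>\tau$ close to $\tau$. For large $n$, every $p_j>t/k$ satisfies $p_j\le C_{t,\tau}(p_j-r)$. By (7), $L(\widehat S_r)\le G(t)+o_{\mathbb P}(1)$.

For $t<\tau$, every $p_j\le t/k$ satisfies $mJ(p_j)\le(t^2/\tau^2+o(1))\Lambda$. By Theorem 4(b), a symmetric magnitude rule captures expected energy $o(1)$ from these coordinates. Hence $L(\widehat S)\ge G(t)-o_{\mathbb P}(1)$. Let $t\to\tau$ in both bounds. $\square$

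## V. Discussion

### A. Relation to the Deflection Criterion

As $r\to0$, $f_r(y)/r\to y-1$. The design of [1] is thus the weak-coordinate limit of the optimal one. The two differ because a support coordinate competes with the upper $k/n$ quantile of the null scores, and the variance does not determine that quantile.

The separation in Theorem 2(b) is asymptotic. Its lower bound exceeds (4) only when $\log\log n$ is at least of order $k/\epsilon$. We report no simulations and do not claim a visible gain over $y-1$ at moderate dimensions.

### B. Scope of the Lower Bounds

The converses concern screening. They do not apply to algorithms that select the support using the phases of the $a_{ij}$, such as those of [10], [11]. For bounded $k$ we prove optimality only among diagonal rules, because Proposition 2 requires all entries of $\mathbf x$ to be small.

## VI. Conclusion

One exponent, $J$, determines the sample complexity of diagonal screening at every sublinear sparsity, and the preprocessor $f_r$ attains it without knowledge of the signal norm. For growing sparsity the threshold is $2k^2\log(n/k)/\epsilon^2$ to first order. Any improvement of this constant must use the phases of the sensing entries.

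## Appendix A. Proofs of Supporting Propositions

### A. Proof of Proposition 1

(a) Convexity is inherited from $h$. Differentiation gives
$$
J'(p)=\mathbb E[(Y-1)f_p(Y)]=p\,\mathbb E\frac{(Y-1)^2}{\mu_p(Y)}\ge0 .
$$
The bounds on $J'$ follow from $1-p(Y-1)\le1/\mu_p(Y)\le1/(1-p)$, together with $\mathbb E(Y-1)^2=1$ and $\mathbb E(Y-1)^3=2$. Integrating gives
$$
\frac{p^2}2-\frac{2p^3}3\le J(p)\le \frac{p^2}{2(1-p)}.
$$
The last bound in (a) follows from $J(p)\ge J(p/2)$.

(b) We have $\mathbb E[R_j\mid Y]=\mu_r(Y)+(p_j-r)(Y-1)$ and $\mathbb E[f_r\mu_r]=\mathbb E[\mu_r-1]=0$. Now use (a).

(c) Write $p=p_j$. A Gaussian integral gives
$$
\mathbb E[e^{tR_j}\mid Y]=\frac{e^z}{1-t(1-p)},\qquad z=\frac{tpY}{1-t(1-p)}<1 .
$$
Apply $e^z\le(1-z)^{-1}$.

(d) Put $\mu=\mu_r(sy)\ge\frac12$. Both $|1-1/\mu|$ and $|\log\mu|$ are at most $2|\mu-1|\le4r(y+1)$. Also $\partial_s\ell_r(sy,R)=ry(R/\mu^2-1/\mu)$. This gives the first bound. The second follows from $1-1/\mu\ge-1$ and $\log\mu\le rsy\le y$. $\square$

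### B. Proof of Proposition 2

We bound the relative entropy by a Fisher information, and compute the score by integration by parts. This is the standard Malliavin method; see, for example, [13]. Here the integration is over the phases only, with all magnitudes held fixed.

Identify $\mathbb C$ with $\mathbb R^2$, and let $\perp$ denote rotation by $\pi/2$. Write $p=p_j$, $I=S\setminus\{j\}$ and $\mathbf R=(R_1,\dots,R_n)$. For $l\in S$ put $\xi_l=x_l\overline{a_l}$. Its angle $\theta_l$ is uniform, and these angles are independent of each other and of $\mathbf R$. Set
$$
W=\sum_{l\in I}\xi_l,\qquad b=\sqrt{pR_j},\qquad \mathbf e=(\cos\theta_j,\sin\theta_j),\qquad \mathbf t=\mathbf e^\perp,\qquad Z=W+b\mathbf e .
$$
Then $Y=|Z|^2$. In this proof $\|\cdot\|_s$ is the $L^s$ norm.

**Step 1: Reduction to the score.** Given $\mathbf R$, the characteristic function of $W$ is a product of $|I|\ge\rho^{-1}-1$ Bessel functions, each $O(|\omega|^{-1/2})$. For small $\rho_0$, $W$ therefore has a compactly supported $C^2$ conditional density $q_W$. The conditional density of $Z$ is
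$$
q(z\mid\mathbf R)=\frac1{2\pi}\int_0^{2\pi}q_W(z-\sqrt p\,a_je^{\mathrm i\theta})\,d\theta .
$$
It is radial in $z$, and it is radial and $C^1$ in $a_j$. Define the score $\sigma=\partial_{R_j}\log q(Z\mid\mathbf R)$.

Condition on $Y$ and $(R_l)_{l\ne j}$, and write $\mu=\mu_p(Y)$. Lift the two conditional laws of $R_j=|a_j|^2$ to radial laws on $\mathbb C$. Under $\widetilde P$ the lift is $\gamma=\mathcal{CN}(0,\mu)$. Under $P$ it is a law $\gamma'$ with $d\gamma'/d\gamma$ proportional to $q\,e^{-f_p(Y)R_j}$. The Gaussian logarithmic Sobolev inequality [14] states that
$$
D(\gamma'\|\gamma)\le\frac\mu4\int\Big|\nabla\log\frac{d\gamma'}{d\gamma}\Big|^2d\gamma' .
$$
Since $|\nabla R_j|^2=4R_j$, averaging gives
$$
D(P\|\widetilde P)\le\mathbb E\big[\mu_p(Y)R_j\,(\sigma-f_p(Y))^2\big]. \tag{10}
$$

**Step 2: Integration in $\theta_j$.** Let $\psi\in C_c^\infty(\mathbb R^2)$, and denote directional derivatives at $Z$ by subscripts. Expectations in this step are conditional on $\mathbf R$. The $\theta_j$-derivatives of $\psi_{\mathbf t}$ and $\psi_{\mathbf{et}}$ have mean zero. Hence
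$$
\mathbb E\psi_{\mathbf e}=b\,\mathbb E\psi_{\mathbf{tt}},\qquad \mathbb E[\psi_{\mathbf{tt}}-\psi_{\mathbf{ee}}]=-b\,\mathbb E\psi_{\mathbf{ett}} .
$$
Also $\partial_{R_j}\mathbb E\psi(Z)=\frac p{2b}\mathbb E\psi_{\mathbf e}$. Combining these identities, with $\Delta$ now denoting the Laplacian,
$$
\partial_{R_j}\mathbb E[\psi(Z)\mid\mathbf R]=\frac p4\,\mathbb E[\Delta\psi(Z)-b\,\psi_{\mathbf{ett}}(Z)\mid\mathbf R]. \tag{11}
$$

**Step 3: Moment bounds.** Define
$$
\Gamma=\sum_{l\in I}\xi_l^\perp(\xi_l^\perp)^{\mathsf T},\qquad H=\Gamma^{-1},\qquad\Sigma_\alpha=\sum_{l\in I}\xi_l^\alpha,
$$
where $\xi^\alpha$ is a monomial of degree $|\alpha|$ in the two real coordinates. For each fixed $s\ge2$ and each fixed $\alpha$ with $|\alpha|\ge3$, if $\rho_0$ is small enough, then
$$
\|H\|_s+\|W\|_s\le C_s,\qquad\|H-2\mathbf I\|_s+\|\Sigma_\alpha\|_s+\|b\|_s\le C_{s,\alpha}\sqrt\rho . \tag{12}
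$$

To bound $H$, write $\Gamma=(1-p)\sum_l\pi_lG_lG_l^{\mathsf T}$. Here the $G_l$ are independent $N(0,\mathbf I/2)$ vectors, and $\pi_l=p_l/(1-p)\le2\rho$ sum to one. If $2\rho\le1/N$ for an integer $N$, then $(\pi_l)$ is a convex combination of uniform distributions on $N$-element sets. The map $A\mapsto\lambda_{\min}(A)^{-s}$ is convex. It therefore suffices to bound its expectation for a $2\times2$ Wishart matrix with $N$ degrees of freedom. That expectation is finite for a large enough $N=N(s)$, because $\lambda_{\min}\ge\det/\operatorname{tr}$ and the determinant is a multiple of a product of independent $\chi^2_N$ and $\chi^2_{N-1}$ variables.

Next, $\mathbb E\Gamma=\frac{1-p}2\mathbf I$ and $\sum_lp_l^2\le\rho$. The Marcinkiewicz–Zygmund inequality gives $\|\Gamma-\mathbf I/2\|_{2s}\le C_s\sqrt\rho$, and $H-2\mathbf I=2H(\mathbf I/2-\Gamma)$. The triangle inequality gives $\|\Sigma_\alpha\|_s\le C_{s,\alpha}\sum_lp_l^{3/2}\le C_{s,\alpha}\sqrt\rho$. The bounds on $W$ and $b$ are Gaussian moment bounds. This proves (12).

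**Step 4: Integration in the other phases.** Write $\partial_l=\partial/\partial\theta_l$, so that $\partial_l\xi_l=\xi_l^\perp$ and $\partial_l\xi_l^\perp=-\xi_l$. For a unit vector $d$ that does not depend on $(\theta_l)_{l\in I}$, define
$$
\mathcal V_d=\sum_{l\in I}(d^{\mathsf T}H\xi_l^\perp)\,\partial_l .
$$
Then $\mathcal V_dW=d$, so $\mathcal V_d[\psi(Z)]=\psi_d(Z)$. The adjoint of $\mathcal V_d$ on the torus is
$$
\mathcal A_dF=\Big(d^{\mathsf T}HW+\sum_{l\in I}d^{\mathsf T}H(\partial_l\Gamma)H\xi_l^\perp\Big)F-\mathcal V_dF . \tag{13}
$$

Let $\mathcal P$ be the algebra of polynomials in the entries of $H$ and $W$ and in the $\Sigma_\alpha$ with $|\alpha|\ge2$. Let $\mathcal N$ be the ideal generated by the $\Sigma_\alpha$ with $|\alpha|\ge3$. Applying $\mathcal V_d$ to $\Sigma_\alpha$ gives a linear combination of entries of $H$ times sums of degree $|\alpha|+1$. Hence $\mathcal V_d\Sigma_\alpha$ and the entries of $\mathcal V_dH=-H(\mathcal V_d\Gamma)H$ lie in $\mathcal N$. The sum over $l$ in (13) is cubic in $\xi_l$, so it also lies in $\mathcal N$. Thus $\mathcal A_d$ preserves $\mathcal P$ and $\mathcal N$, and
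$$
\mathcal A_d^21\equiv(d^{\mathsf T}HW)^2-d^{\mathsf T}Hd\pmod{\mathcal N}. \tag{14}
$$

We apply at most three such operators to the constant $1$. The resulting polynomials have degrees and coefficients bounded independently of $n$, $k$ and $\mathbf x$. One absolute choice of $\rho_0$ therefore makes (12) available for all moments needed below. For each polynomial $F$ that occurs,
$$
\mathbb E[F\psi_d(Z)\mid\mathbf R,\theta_j]=\mathbb E[(\mathcal A_dF)\psi(Z)\mid\mathbf R,\theta_j]. \tag{15}
$$
To justify (15) near $\det\Gamma=0$, multiply $F$ by $\chi(\det\Gamma/\varepsilon)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The additional term is bounded by a constant times $|F\operatorname{tr}(H\mathcal V_d\Gamma)|\,\mathbf 1\{\det\Gamma\le2\varepsilon\}$. By (12), dominated convergence applies as $\varepsilon\to0$, for almost every $\mathbf R$.

**Step 5: Conclusion.** Let $d_1,d_2$ be the standard basis of $\mathbb R^2$, and set
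$$
\Omega=\frac p4\big(\mathcal A_{d_1}^21+\mathcal A_{d_2}^21-b\,\mathcal A_{\mathbf e}\mathcal A_{\mathbf t}^21\big).
$$
By (11) and (15), $\int\psi\,\partial_{R_j}q\,dz=\mathbb E[\psi(Z)\Omega\mid\mathbf R]$ for every $\psi$. Hence $\sigma=\mathbb E[\Omega\mid Z,\mathbf R]$.

By (14), $4\Omega/p$ is the sum of $|HW|^2-\operatorname{tr}H$, an element of $\mathcal N$, and $b$ times an element of $\mathcal P$. Hölder's inequality, (12) and $|Z-W|=b$ give
$$
\|\Omega-p(Y-1)\|_4\le Cp\sqrt\rho .
$$
Also $|f_p(Y)-p(Y-1)|\le2p^2(Y-1)^2$ and $p\le\rho$, so $\|\Omega-f_p(Y)\|_4\le Cp\sqrt\rho$. Applying the conditional Jensen inequality and then Cauchy–Schwarz in (10),
$$
D(P\|\widetilde P)\le\|\mu_p(Y)R_j\|_2\,\|\Omega-f_p(Y)\|_4^2\le C\rho p^2. \qquad\square
$$

## Appendix B. Proofs of Finite-Sample Results

### A. Proof of Theorem 3

Write $J=J(r)$, $J'=J'(r)$ and $K=k-1\ge k/2$. The statistics
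$$
T_j=\sum_i\ell_r(y_i/\bar y,R_{ij})
$$
differ from the scores by a term that does not depend on $j$. They therefore give the same ranking.

**Null coordinates.** For $j\notin S$ we have $\mathbb E[e^{T_j}\mid\mathbf y]=1$. By Markov's inequality, with probability at least $1-\delta/3$,
$$
\sum_{j\notin S}e^{T_j}\le\frac{3n}\delta\le Ke^{\Lambda+u}. \tag{16}
$$

**Support coordinates.** Condition (6) implies $m\ge C_*u$. For large $C_*$, Bernstein's inequality [15] gives $|1/\bar y-1|\le\kappa:=C\sqrt{u/m}\le\frac12$ with probability at least $1-\delta/3$. On this event,
$$
T_j\ge U_j:=\sum_iX_{ij},\qquad X_{ij}=\inf_{|s-1|\le\kappa}\ell_r(sy_i,R_{ij}).
$$
The same inequality holds if $\bar y$ is replaced by $1$, which covers the last sentence of the theorem.

For fixed $j$, the $X_{ij}$ are independent and identically distributed. Proposition 1(b),(d) give
$$
\mathbb EX_{ij}\ge J+(p_j-r)J'-C\kappa r .
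$$
For $0<\lambda\le\frac18$, Taylor's formula, Proposition 1(d) and Cauchy–Schwarz give
$$
\mathbb Ee^{-\lambda X_{ij}}\le1-\lambda\mathbb EX_{ij}+\frac{\lambda^2}2\mathbb E\big[X_{ij}^2e^{(y_i+R_{ij})/8}\big]\le\exp\big(-\lambda\mathbb EX_{ij}+C\lambda^2r^2\big).
$$
Put $b_j=mJ+(p_j-r)mJ'$. Using $C\lambda m\kappa r\le u+C'\lambda^2mr^2$ and $r^2\le6J$, we obtain
$$
\mathbb Ee^{\lambda(b_j-U_j)}\le e^{u+C_1\lambda^2mJ}
$$
for an absolute constant $C_1\ge4$. Fix $\lambda=\min\{1,\sqrt{u/\Lambda}\}/(2C_1)$. With probability at least $1-\delta/3$,
$$
\sum_{j\in S}e^{\lambda(b_j-U_j)}\le Ke^{2u+C_1\lambda^2mJ}. \tag{17}
$$

**Missed coordinates.** Work on the intersection of the three events. Let $M$ be any nonempty subset of $S\setminus\widehat S_r$, with size $N$ and average energy $\bar p$. At least $N$ null coordinates were selected, and each has a statistic at least $\max_{j\in M}T_j$. By (16),
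$$
\max_{j\in M}U_j\le\Lambda+u+\log(K/N).
$$
By (17) and Jensen's inequality,
$$
\frac1N\sum_{j\in M}(b_j-U_j)\le\frac{\log(K/N)+2u}\lambda+C_1\lambda mJ .
$$
Adding the two bounds gives
$$
mJ'(\bar p-r)\le\Big(1+\frac1\lambda\Big)\log\frac KN-\Big[(1-C_1\lambda)mJ-\Lambda-\Big(1+\frac2\lambda\Big)u\Big]. \tag{18}
$$
The bracket is nonnegative under (6) for large $C_*$, because our choice of $\lambda$ gives
$$
\frac{\Lambda+(1+2/\lambda)u}{1-C_1\lambda}\le\Lambda+\sqrt{\Lambda u}+2u+8C_1\max\{u,\sqrt{\Lambda u}\}.
$$

Let $\vartheta=(1+1/\lambda)/(mrJ')$. Convexity gives $rJ'\ge J$. Since the bracket is nonnegative and $u\ge1$, we have $mJ\ge\max\{\Lambda,1+1/\lambda\}$. Hence $\vartheta\le\min\{1,C/\sqrt\Lambda\}$, and (18) yields
$$
\sum_{j\in M}(p_j-r)\le\vartheta\,r\,N\log(K/N). \tag{19}
$$

To obtain (7), let $M$ consist of the missed coordinates with $p_j>r$, if there are any, and use $N\log(K/N)\le K$.

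To obtain (8), let $M=S\setminus\widehat S_r$, which we may assume nonempty. If $N=k$, then (19) gives $1=L(\widehat S_r)<kr\le1$, which is impossible. So $N\le K$, and $0\le N\log(K/N)\le K-N$. Therefore
$$
L(\widehat S_r)\le Nr+(K-N)r=Kr. \qquad\square
$$

### B. Proof of Proposition 3

Let $\mathbf D=\frac1m\sum_if_{1/2}(y_i)\mathbf a_i\mathbf a_i^*$. By [1, Proposition 1], $\mathbb E\mathbf D=\alpha\mathbf I+\beta\mathbf x\mathbf x^*$ with $\alpha=\mathbb Ef_{1/2}(Y)$ and $\beta=\mathbb E[(Y-1)f_{1/2}(Y)]=J'(\frac12)>0$.

Since $|f_{1/2}|\le1$, each quadratic form of $\mathbf D$ at a unit vector is an average of independent variables with bounded subexponential norm. Apply Bernstein's inequality on a $\frac14$-net of the unit sphere of each $k$-dimensional coordinate subspace. There are at most $\binom nk9^{2k}\le e^{Ck\Lambda}$ net points in all. With probability at least $1-Ce^{-k\Lambda}$, every $k\times k$ principal block of $\mathbf D-\mathbb E\mathbf D$ and of $\frac1m\sum_i\mathbf a_i\mathbf a_i^*-\mathbf I$ has norm at most $C\sqrt{k\Lambda/m}$, and $|\log\bar y|$ obeys the same bound.

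Because $f_{1/2}(y)=\tanh(\frac12\log y)$, replacing $y_i$ by $y_i/\bar y$ changes each weight by at most $\frac12|\log\bar y|$. The matrix in Step 2 is therefore within $C\sqrt{k\Lambda/m}$ of $\alpha\mathbf I+\beta\mathbf x_{\widehat S}\mathbf x_{\widehat S}^*$, whose spectral gap is $\beta(1-L)$. By the Davis–Kahan theorem [15], the angle $\varphi$ between $\mathbf v$ and $\mathbf x_{\widehat S}$ satisfies
$$
\sin^2\varphi\le\frac{Ck\Lambda}{m(1-L)^2}.
$$
The claim follows from $1-|\mathbf v^*\mathbf x|^2=L+(1-L)\sin^2\varphi$. $\square$

## References

[1] M. Xu and Y. C. Eldar, "Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization," arXiv:2606.21504, 2026.

[2] T. T. Cai, X. Li, and Z. Ma, "Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow," *Ann. Statist.*, vol. 44, 2016.

[3] G. Wang, L. Zhang, G. B. Giannakis, M. Akçakaya, and J. Chen, "Sparse phase retrieval via truncated amplitude flow," *IEEE Trans. Signal Process.*, vol. 66, 2018.

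[4] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120, 2026.

[5] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

[6] W. Luo, W. Alghamdi, and Y. M. Lu, "Optimal spectral initialization for signal recovery with applications to phase retrieval," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[7] A. A. Amini and M. J. Wainwright, "High-dimensional analysis of semidefinite relaxations for sparse principal components," *Ann. Statist.*, vol. 37, 2009.

[8] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, vol. 46, 2018.

[9] L. V. Truong and J. Scarlett, "Support recovery in the phase retrieval model: Information-theoretic fundamental limits," arXiv:1901.10647, 2019.

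[10] J.-F. Cai, J. Li, and J. You, "Provable sample-efficient sparse phase retrieval initialized by truncated power method," *Inverse Problems*, vol. 39, 2023.

[11] M. Xu, Y. Zhang, and J. Wang, "Achieving optimal sample complexity for a broader class of signals in sparse phase retrieval," arXiv:2503.01335, 2025.

[12] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[13] I. Nourdin and D. Nualart, "Fisher information and the fourth moment theorem," arXiv:1312.5841, 2013.

[14] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
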